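\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Cube-Root Law for Source--Channel Coding\\ over Channels That Die}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block of $n$ source letters must be reproduced from whatever a channel delivers before it fails, at a random time spread over the scale $n$. The source is memoryless, and either finite or quadratic Gaussian. While alive, the channel is either Gaussian, or discrete memoryless with an output letter reachable from every input. We show that without feedback every code, whether digital, analog or hybrid, has expected distortion at least a constant times $n^{-1/3}$ above the Shannon bound. This requires the distortion-rate function to have, somewhere in the range of the lifetime, a nonzero slope outside an explicit finite set. That set is empty if the source or the channel is Gaussian. With shared randomness, separate source and channel coding comes within $O(n^{-1/3})$ of the best code. For successively refinable sources satisfying the slope condition, the optimal gap is therefore $\Theta(n^{-1/3})$, and decision feedback reduces it to $O(\sqrt{\log n/n})$.
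\end{abstract}

\vspace{2mm}
{\small ``\ldots reproducing at one point either exactly or approximately a message selected at another point.''}\\
\hspace*{\fill}{\small\emph{--- C.~E.~Shannon \cite{Shannon}}}

\section{Introduction}

A sensor that may lose power, or a link that may be cut, often carries measurements. What matters then is how well they can be reproduced from the part of the transmission that arrived. Varshney, Mitter and Goyal \cite{VMG} modeled such a link as a channel that dies at a random time, and optimized the number of bits carried by a sequence of separately decoded blocks. They left the end-to-end problem open and doubted that it obeys a separation principle.

There are good grounds for doubt. A digital block of length $m$ must back off from capacity by about $\sqrt m$ nats, and the block in progress at death is lost. Over a lifetime of order $n$ this costs about $n/\sqrt m+m$ nats, which is at least of order $n^{2/3}$. Analog transmission has no decoding threshold and no unfinished block. For a Gaussian source on a Gaussian channel it is exactly optimal when the channel is used once per source letter \cite{Goblick}. One might expect some hybrid to avoid the digital cost.

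This paper shows that, for the sources and channels of Sections~\ref{sec:model} and~\ref{sec:system} and under a slope condition, no code avoids it. The excess distortion per letter is at least of order $n^{-1/3}$, even for the Gaussian pair. For successively refinable sources, separation attains this order.

An arbitrary code has no messages to which a channel coding converse could be applied. We instead split its excess distortion into \emph{waste}, the capacity that has not been used, and \emph{backlog}, the information that has arrived but does not yet improve the reproduction. Suppose that on a window of $m$ channel uses the waste is $o(\sqrt m)$ and the backlog is $o(m)$. We show that the code must then act locally like uncoded transmission. This is impossible unless source and channel are matched. For the Gaussian pair it is possible, but it makes the distortion fall faster than the Shannon bound does, so the code was far from optimal when the window began.

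The closest earlier converse concerns a known blocklength. There, separation has excess distortion $O(\sqrt{\log n/n})$ \cite{Pilc}. Kochman, Ordentlich and Polyanskiy \cite{KOP} proved a lower bound of order $n^{-1/2}$ for a binary symmetric source and channel under bandwidth expansion. We use their insight that a nearly optimal code must profit from fluctuations of the noise, though not their broadcast bound. By Pilc's result, no bound proved for one blocklength at a time can reach $n^{-1/3}$.

First-order separation with a fixed number of stages is known \cite{SteinbergMerhav,Tian}, whereas separation can fail on general composite channels \cite{Liang}. Graceful degradation is studied in \cite{Roozbehani}, and learned codes for an unknown bandwidth in \cite{Kurka}. Our exceptional slopes come from a local form of the matching condition of Gastpar, Rimoldi and Vetterli \cite{Gastpar}.

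Section~\ref{sec:model} defines the channels, and Section~\ref{sec:system} the codes and performance measures. Section~\ref{sec:limits} proves the converse. Section~\ref{sec:scheme} gives the separated scheme and considers feedback. Section~\ref{sec:conc} lists open questions.

\section{Channel Model}
\label{sec:model}

Logarithms are natural, $\KL$ is relative entropy, and $|\cdot|$ is the Euclidean or Frobenius norm. The variance of a vector is the sum of the variances of its coordinates. Positive constants $c,K$ may change from line to line, but do not depend on $n$ or on the code.

The channel acts as a memoryless channel $W$ of capacity $C>0$ at times $1,\ldots,T$. Afterwards it emits a special symbol, so the receiver learns $T$. The lifetime $T$ is independent of everything else. We allow two kinds of $W$.
\begin{itemize}
\item A \emph{discrete channel} has finite alphabets, no unreachable outputs, and an output $y_0$ with $W(y_0|x)>0$ for all $x$. This covers all channels with positive entries, erasure channels, and all binary-input channels whose zero-error capacity is zero.
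\item The \emph{Gaussian channel} is $Y_i=X_i+Z_i$ with standard normal noise and $\E X_i^2\le P$ for every $i$. We put $\rho=P/(1+P)$.
\end{itemize}
Let $q$ be the capacity-achieving output law and $W_x=W(\cdot|x)$. For a discrete channel, $q$ is positive and $\KL(W_x\|q)\le C$. For the Gaussian channel, $\KL(W_x\|q)=C+(x^2-P)/(2+2P)$.

\begin{assum}
\label{as:life}
There are constants $0<\alpha<\beta$ such that, for all large $n$, the law $p_T$ of the lifetime satisfies
\[
p_T(t)\ge c/n\quad(\alpha n\le t\le\beta n),\qquad p_T(t)\le Kn/(n+t)^2\quad(t\ge1).
\]
\end{assum}
Geometric lifetimes with mean proportional to $n$ qualify for every $\alpha<\beta$. Lifetimes uniform on an interval $[\alpha n,\beta n]$ or $[1,\beta n]$ also qualify.

\section{Communication System}
\label{sec:system}

The source word $S=(S_1,\ldots,S_n)$ is i.i.d. A \emph{finite source} has a positive law $p_S$ on a finite alphabet $\mathcal S$, a finite reproduction alphabet $\hat{\mathcal S}$, and a finite distortion measure $d\ge0$. After deleting redundant letters, we may assume that $d(\cdot,b)-d(\cdot,b')$ is nonconstant for $b\ne b'$. The \emph{Gaussian source} is standard normal with squared error. The distortion-rate function is $D(R)$.

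\begin{defin}
A \emph{code} consists of shared randomness $\omega$, independent of the source and the noise, an encoder mapping $(S,\omega)$ to an infinite input sequence, and for each $t$ a decoder mapping $(\omega,Y^t)$ to a reproduction $\hat S(t)$.
\end{defin}
On a discrete channel $\omega$ can be fixed without loss. On the Gaussian channel, power is averaged over $\omega$ as well as $S$.

\subsection{Performance Measures}

Let $\Delta_t=\frac1n\sum_j\E d(S_j,\hat S_j(t))$. Shannon's converse gives $\Delta_t\ge D(Ct/n)$.

\begin{defin}
The \emph{optimal expected distortion} and the \emph{Shannon bound} are
\[
\Delta^*(n)=\inf_{\text{codes}}\sum_tp_T(t)\Delta_t,\qquad
\Delta^{\rm Sh}(n)=\sum_tp_T(t)D(Ct/n).
\]
\end{defin}

\subsection{Matched Slopes}

For a finite source, let $\mathcal D$ be the set of nonzero numbers of the form $d(s,b)-d(s,b')-d(s',b)+d(s',b')$.

\begin{defin}
For a finite source and a discrete channel, $\Lambda$ is the finite set of $\lambda>0$ such that
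\begin{equation}
\label{eq:matched}
e^{\lambda\chi}=\frac{W(y|x')W(y_0|x)}{W(y|x)W(y_0|x')}
\end{equation}
for some $\chi\in\mathcal D$ and some $x,x',y$ with $W(y|x)>0$. If the source or the channel is Gaussian, $\Lambda$ is empty.
\end{defin}

\begin{assum}
\label{as:slope}
For some $R\in(C\alpha,C\beta)$, the derivative $D'(R)$ exists and is negative, and $-1/D'(R)\notin\Lambda$.
\end{assum}
This holds whenever $D$ is strictly convex on some subinterval of $(C\alpha,C\beta)$. It always holds for the Gaussian source. With $\alpha$ chosen small, it also holds for a binary source with Hamming distortion and a geometric lifetime.

\begin{remark}
Some such assumption is necessary. Take fair bits, a binary symmetric channel with crossover probability $p<1/2$, and $\lambda=\log\frac{1-p}p$. Add to Hamming distortion a letter ``unknown'' with cost $d_0=\lambda^{-1}\log(2-2p)$. Then $D(R)=d_0-R/\lambda$ for $R\le C=\lambda(d_0-p)$, and uncoded transmission meets the Shannon bound at every $t\le n$.
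\end{remark}

\section{Limits on Communication}
\label{sec:limits}

\begin{thm}
\label{thm:converse}
For a finite or Gaussian source, a discrete or Gaussian channel as in Section~\ref{sec:model}, and under Assumptions~\ref{as:life} and~\ref{as:slope},
\[
\liminf_{n\to\infty}n^{1/3}\big(\Delta^*(n)-\Delta^{\rm Sh}(n)\big)>0.
\]
\end{thm}

We first reduce the theorem to a statement about a single window. The rest of the section proves that statement.

\subsection{Waste and Backlog}

By convexity and Assumption~\ref{as:slope}, there are $\alpha\le\alpha'<\beta'\le\beta$ and a compact set $\mathcal K\subset(0,\infty)\setminus\Lambda$ with the following property. For each integer $t\in\mathcal T=[\alpha'n,\beta'n]$, the function $D$ has a subgradient $-1/\lambda_t$ at $R=Ct/n$ with $\lambda_t\in\mathcal K$. Fix such a $t$ and write $\lambda=\lambda_t$.

For a finite source, rate-distortion duality \cite[Thm.~9.4.1]{Gallager} gives a positive function $g$ with
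\[
\sum_sg(s)e^{-\lambda d(s,b)}\le1\ \text{ for all }b,\qquad
\sum_sp_S(s)\log\frac{g(s)}{p_S(s)}=R+\lambda D(R).
\]
Let $Q_b$ be the probability law proportional to $g(s)e^{-\lambda d(s,b)}$. The first relation bounds $g$ above, and the second then bounds it below. Hence $Q_b(s)\ge\kappa>0$, uniformly over $\mathcal K$. For $b\ne b'$, some cross ratio of $Q_b$ and $Q_{b'}$ equals $e^{\lambda\chi}$ with $\chi\in\mathcal D$, so also $\|Q_b-Q_{b'}\|_1\ge c$.

For the Gaussian source, $\lambda=1/(2D(R))$ and $Q_b=N(b,D(R))$. In this case we take every decoder to be the conditional mean.

With $Q_{\hat s}=\prod_jQ_{\hat s_j}$, define the \emph{loss}, \emph{waste} and \emph{backlog} by
\[
L_t=n\lambda_t\big(\Delta_t-D(Ct/n)\big),\quad
A_t=Ct-I(S;Y^t|\omega),\quad
B_t=\E\KL(P_{S|\omega,Y^t}\|Q_{\hat S(t)}).
\]
The waste is nonnegative and nondecreasing in $t$. Moreover,
\begin{equation}
\label{eq:split}
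A_t+B_t\le L_t.
\end{equation}
For a finite source, $-\log Q_b(s)\le\lambda d(s,b)-\log g(s)$ gives $B_t\le n\lambda\Delta_t-n(R+\lambda D(R))+I(S;Y^t|\omega)$, which is \eqref{eq:split}. For the Gaussian source, direct calculation gives equality.

\begin{prop}
\label{prop:window}
Let $m=\lceil n^{2/3}\rceil$. There is no sequence of codes and times $t$, with $n\to\infty$ and $t-m,t\in\mathcal T$, such that
\[
A_t-A_{t-m}=o(\sqrt m)\qquad\text{and}\qquad L_{t-m}+L_t=o(m).
\]
\end{prop}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
If the theorem fails, then along a subsequence there are codes with $\sum_{t\in\mathcal T}L_t=o(nm)$. By \eqref{eq:split}, some $t^*$ in the last third of $\mathcal T$ has $A_{t^*}=o(m)$. The sum of $A_t-A_{t-m}$ over the middle third is at most $mA_{t^*}=o(n\sqrt m)$. So the average of
\[
(A_t-A_{t-m})/\sqrt m+(L_{t-m}+L_t)/m
\]
over the middle third tends to zero. This contradicts Prop.~\ref{prop:window}.
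\end{IEEEproof}

To prove the proposition, suppose that such a sequence exists. From now on $X$ and $Y$ denote the $m$ inputs and outputs in the window, and $F=(\omega,Y^{t-m})$ denotes its past. Put $\hat S=\hat S(t)$, $B=B_t=o(m)$ and $a=A_t-A_{t-m}=o(\sqrt m)$. With $w=\log(dP_{Y|F}/dq^m)(Y)$,
\begin{equation}
\label{eq:waste}
a=\sum_{i=1}^m\big[C-\E\KL(W_{X_i}\|q)\big]+\E w,
\end{equation}
and every term is nonnegative.

For the Gaussian source, rescale $S$ by $\sqrt{2\lambda}$, so that $Q_b=N(b,1)$, and put $\phi=v=\E[S|F,Y]$. For a finite source, let $\phi$ be the vector of indicators $1\{\hat S_j=b\}$.

Besides Pinsker's inequality and the superadditivity of relative entropy with respect to a product law, we use three known facts.
\begin{itemize}
\item[(F1)] If $\nu$ is Gaussian with covariance $\preceq I$, then $\mu$ and $\nu$ can be coupled with mean squared distance at most $2\KL(\mu\|\nu)$ \cite{Talagrand}. The squared distance between their means obeys the same bound.
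\item[(F2)] If unit vectors $e_i$ satisfy $\sum_ie_ie_i^{\top}\preceq MI$, then every random vector $N$ satisfies $\sum_i\KL(P_{\langle e_i,N\rangle}\|N(0,1))\le M\KL(P_N\|N(0,I))$. This is \cite[Prop.~3.3]{CCE}, after completing the vectors to a decomposition of the identity.
\item[(F3)] A $\{0,1\}$-valued function on the uniform discrete cube, at mean squared distance $\eta$ from the affine functions, agrees except with probability $K\eta$ with a $\{0,1\}$-valued function of at most one coordinate \cite{FKN}.
\end{itemize}

\subsection{Small Waste Makes the Outputs Look Uncoded}

Let $Y_{\sim i}$ be $Y$ without its $i$th letter. For a discrete channel, put
\[
r_i(y)=\Pr[Y_i=y|F,Y_{\sim i}]/q(y),\qquad
\Xi=\sum_i\E\KL(P_{Y_i|F,Y_{\sim i}}\|q).
\]
Since $\sum_i\KL(P_{Y_i}\|q)\le\E w\le a$, Pinsker's inequality gives
\begin{equation}
\label{eq:marg}
\sum_i\big|\Pr[Y_i=y_0]/q(y_0)-1\big|=o(m).
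\end{equation}
For the Gaussian channel, put
\[
\tilde X=X-\rho Y,\qquad e=\E[\tilde X|F,Y]=\nabla w,\qquad \Xi=\E|e|^2.
\]
By \eqref{eq:waste}, $\E|X|^2=Pm-o(m)$, and so $\E|\tilde X|^2=\rho m+o(m)$.

The next lemma differentiates in the noise level, in the spirit of the area theorem \cite{GEXIT}.

\begin{lemma}
\label{lem:ext}
$\Xi=o(m)$.
\end{lemma}
\begin{IEEEproof}
Let $w'=w-\E[w|S,F]$. Since $\E e^{-w}\le1$, we have $\E|w'|\le2(a+2)=o(\sqrt m)$. For each channel we show that $\E w'^2\le Km$ and $\Xi\le\E[w'\zeta]+o(m)$, for some $\zeta$ with $\zeta^2/m$ uniformly integrable. Splitting at $|\zeta|=M\sqrt m$, applying Cauchy--Schwarz above this level, and letting $M\to\infty$ then proves the lemma.

\emph{Discrete channel:} Let $w_i$ be $w$ evaluated with $Y_i$ replaced by $y_0$, so that $w-w_i=\log r_i(Y_i)-\log r_i(y_0)$. This has bounded second moment, because $x\log^2x$ is bounded on $[0,1]$ and $r_i(y_0)$ is bounded above and below. The Efron--Stein inequality gives $\E w'^2\le Km$.

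Put $\zeta=\sum_i\big(1-1\{Y_i=y_0\}/W(y_0|X_i)\big)$. Given $(S,F)$, its terms are independent, bounded and centered, so $\E\zeta^4\le Km^2$. Also
\[
\E[w'\zeta]=\sum_i\E[w-w_i]=\Xi-\sum_i\E\log r_i(y_0).
\]
The last sum is at most $o(m)$, by $\log x\le x-1$ and \eqref{eq:marg}.

\emph{Gaussian channel:} The Poincar\'e inequality gives $\E w'^2\le\Xi\le Km$. Integration by parts in $Z=Y-X$ gives
\[
\Xi=\E\langle\nabla w,(1-\rho)X-\rho Z\rangle=\E[w'\zeta],\qquad
\zeta=(1-\rho)\langle X,Z\rangle-\rho(|Z|^2-m).
\]
Here $\E[\zeta^4|S,F]\le K(|X|^2+m)^2$, so it suffices that $|X|^2/m$ be uniformly integrable. Let $f(y)=(|y|^2/(4+4P)-m/2)^+$. It is convex and $\int e^f\,dq^m\le2$. Jensen's inequality and the variational formula for relative entropy give $\E f(X)\le\E f(Y)\le a+\log2=o(m)$, as required.
\end{IEEEproof}

\subsection{Small Backlog Makes the Decoder Locally Affine}

We place $Y$ in a random neighborhood $\Gamma$, with local coordinates $\sigma$. Run the system once, call its source word $S^\circ$, and let $\delta\in(0,1)$.

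\emph{Discrete channel:} Let $\mathcal I$ contain each position independently with probability $\delta$. Let $Y^\circ$ be a second, independent output for the same input. Let $\mathcal J$ consist of those $i\in\mathcal I$ for which exactly one of $Y_i,Y_i^\circ$ equals $y_0$, and call the other letter $\eta_i$. For $i\in\mathcal J$, set $\sigma_i=1$ if $Y_i=\eta_i$ and $\sigma_i=-1$ otherwise. Put
\[
\Gamma=\big(S^\circ,F,\mathcal I,\mathcal J,(\eta_i)_{i\in\mathcal J},(Y_i)_{i\notin\mathcal J}\big).
\]
Given $\Gamma$, the vector $\sigma$ is uniform on $\{\pm1\}^{\mathcal J}$. Also $\E|\mathcal J|\le\delta m$.

\emph{Gaussian channel:} Write the noise as $\sqrt{1-\delta}\,Z^0+\sqrt\delta\,\sigma$, with $Z^0$ and $\sigma$ independent standard normal vectors. Put $\Gamma=(S^\circ,F,Z^0)$. Then $Y=Y^0+\sqrt\delta\,\sigma$, where $Y^0$ is a function of $\Gamma$.

In both cases $(\Gamma,\sigma)$ determines $(F,Y)$. Write
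\[
\phi=\phi_0+V\sigma+\epsilon,
\]
where $\phi_0+V\sigma$ is the least-squares affine fit given $\Gamma$.

\begin{lemma}
\label{lem:affine}
One can choose $\delta\to0$ so that
\[
B+\Xi+1=o(\delta m),\qquad \E|V|^2\le K\delta m,\qquad \E|\epsilon|^2=o(\delta m).
\]
\end{lemma}
\begin{IEEEproof}
Given $(S^\circ,F)$, expand $\phi$ in the Efron--Stein decomposition for a discrete channel, or in Hermite polynomials for the Gaussian channel \cite{ODonnell}. Let $m\mu_k$ be the expected energy in degree $k$, and put
\[
h(\delta)=\sum_k\mu_k\big(1-(1-\delta)^k\big).
\]
On average, a component of degree $k$ has the fraction $\binom kj\delta^j(1-\delta)^{k-j}$ of its energy in degree $j$ in $Y_{\mathcal I}$, respectively in $\sigma$. Given $\Gamma$, the part with $j=0$ is constant and the part with $j\le1$ is affine in $\sigma$. Therefore
\begin{equation}
\label{eq:h}
\E|V|^2\le mh(\delta),\qquad \E|\epsilon|^2\le m\big(h(\delta)-\delta h'(\delta)\big).
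\end{equation}

Obtain $Y^*$ from $Y$ by resampling the outputs in $\mathcal I$, respectively by resampling $\sigma$. Let $\hat S^*$ and $\phi^*$ be the resulting values of $\hat S$ and $\phi$. Then $\E|\phi-\phi^*|^2=2mh(\delta)$.

Given $(F,Y)$ and, in the discrete case, $\mathcal I$, the vector $Y^*$ carries at most $K\delta m$ nats about $S^\circ$. In the discrete case this is because only $|\mathcal I|$ letters are new. In the Gaussian case, $Y^*-(1-\delta)Y$ is $\delta$ times the input plus fresh noise of variance $2\delta-\delta^2$.

Let $\nu$ be the posterior of $S^\circ$ once $Y^*$ is also observed. Then $\E\KL(\nu\|Q_{\hat S})\le B+K\delta m$, and by symmetry the same holds for $\hat S^*$. For the Gaussian source, apply (F1) to both bounds. For a finite source, apply superadditivity, Pinsker's inequality and $\|Q_b-Q_{b'}\|_1\ge c$. In either case the triangle inequality gives
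\[
h(\delta)\le K(\delta+B/m).
\]

Let $\delta_0=((B+\Xi+1)/m)^{1/2}$, which tends to zero by Lem.~\ref{lem:ext}. Since $(h-\delta h')/\delta^2=-(h/\delta)'$,
\[
\int_{\delta_0}^{\sqrt{\delta_0}}\frac{h-\delta h'}{\delta}\,\frac{d\delta}{\delta}\le\frac{h(\delta_0)}{\delta_0}\le K.
\]
The integral of $d\delta/\delta$ over this range diverges. So some $\delta$ in the range has $h-\delta h'=o(\delta)$, and \eqref{eq:h} finishes the proof.
\end{IEEEproof}

Fix this $\delta$. Now draw a replica $S$ from $P_{S|F,Y}$, conditionally independent of everything else, and let $X$ be its input in the window. Then $(S,F,Y)$ has the original law. Let $\pi$ be the law of $(\sigma,S)$ given $\Gamma$. By Bayes' rule,
\begin{equation}
\label{eq:bayes}
\pi(\sigma|S)\propto\pi(\sigma)\,\frac{W^m(Y|X)}{P_{Y|F}(Y)},\qquad Y=Y(\Gamma,\sigma).
\end{equation}
The channel thus describes $\sigma$ given $S$, while the decoder describes $S$ given $\sigma$. We compare the two descriptions.

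For the Gaussian source, let $\pi^0$ keep the law of $\sigma$ and give $S$ the conditional law $N(\phi_0+V\sigma,I)$. Since $\E[S|\Gamma,\sigma]=v$,
\begin{equation}
\label{eq:gmodel}
\E\KL(\pi\|\pi^0)=B+\tfrac12\E|\epsilon|^2=o(\delta m).
\end{equation}

\subsection{Discrete Channels}

Define
\[
\ell(x,y)=\frac{W(y|x)q(y_0)}{W(y_0|x)q(y)},\qquad
\theta_i=\frac{\ell(X_i,\eta_i)}{1+\ell(X_i,\eta_i)}\quad(i\in\mathcal J).
\]
Then $\theta_i$ is a function of $(\Gamma,S)$. Given $\eta_i$, it lies in the finite set $\Theta_{\eta_i}\subset[0,1)$ obtained by letting $X_i$ range over the input alphabet.

By \eqref{eq:bayes}, the odds of $\sigma_i=1$ given $(\Gamma,S,\sigma_{\sim i})$ are $\ell(X_i,\eta_i)r_i(y_0)/r_i(\eta_i)$. The set $\mathcal I$ is independent of $(F,Y)$. Hence Lem.~\ref{lem:ext} and Pinsker's inequality give
\begin{equation}
\label{eq:post}
\E\sum_{i\in\mathcal J}\big|\pi(\sigma_i=1|S,\sigma_{\sim i})-\theta_i\big|
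\le K\delta\sum_i\E\max_y|r_i(y)-1|=o(\delta m).
\end{equation}
By Jensen's inequality, the same bound holds with $\pi(\sigma_i=1|S)$.

By \eqref{eq:waste} and \eqref{eq:marg}, $\sum_i\E\log\ell(X_i,Y_i)\ge Cm-o(m)$. As $\ell$ is bounded, on average at least $cm$ positions have $\ell(X_i,Y_i)>1$, and these have $Y_i\ne y_0$. Given $(S^\circ,S,F,Y)$, each of them has $i\in\mathcal I$ and $Y_i^\circ=y_0$ with probability at least $c\delta$. Since $\theta_i$ takes finitely many values,
\begin{equation}
\label{eq:info}
\E\sum_{i\in\mathcal J}(\theta_i-\tfrac12)^2\ge c\delta m.
\end{equation}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:window} for a finite source and a discrete channel]
Fix $\Gamma$. Let $\varepsilon_j$ be the part of $\E[|\epsilon|^2|\Gamma]$ that belongs to the indicators of $\hat S_j$. By (F3), these indicators agree, except with probability $K\varepsilon_j$, with functions $f_b$ of at most one coordinate each.

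The event $\sum_bf_b\ne1$ depends on at most $|\hat{\mathcal S}|$ coordinates, so it is empty when $\varepsilon_j$ is below a constant. The $f_b$ then partition the cube. Half-cubes in different directions intersect, so the $f_b$ depend on a common coordinate. When $\varepsilon_j$ is not below that constant, use a fixed letter instead. Either way we obtain $\tilde s_j(\sigma)$, depending on at most one coordinate, with $\Pr[\tilde s_j\ne\hat S_j|\Gamma]\le K\varepsilon_j$.

Let $\pi^0(\sigma,s)=\pi(\sigma)Q_{\tilde s(\sigma)}(s)$. Because $Q_b\ge\kappa$,
\begin{equation}
\label{eq:fmodel}
\E\KL(\pi\|\pi^0)\le B+K\E|\epsilon|^2=o(\delta m).
\end{equation}
Let $G_i$ be the set of $j$ for which $\tilde s_j$ is a nonconstant function of $\sigma_i$. Under $\pi^0$, the pairs $(\sigma_i,S_{G_i})$ are independent of each other and of the remaining source letters. Put $\vartheta_i=\pi^0(\sigma_i=1|S_{G_i})$. Apply the chain rule to \eqref{eq:fmodel}, and then superadditivity, Pinsker's inequality and Cauchy--Schwarz to each of its two terms. This gives
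\[
\E\sum_{i\in\mathcal J}\|\pi_{S_{G_i}}-\pi^0_{S_{G_i}}\|_1=o(\delta m),\qquad
\E\sum_{i\in\mathcal J}|\pi(\sigma_i=1|S)-\vartheta_i|=o(\delta m).
\]
Together with \eqref{eq:post}, these yield
\begin{equation}
\label{eq:close}
\E\sum_{i\in\mathcal J}|\theta_i-\vartheta_i|=o(\delta m),\qquad
\E\sum_{i\in\mathcal J}\E_{\pi^0}\dist(\vartheta_i,\Theta_{\eta_i})=o(\delta m).
\end{equation}

We claim that $\E_{\pi^0}\dist(\vartheta_i,\Theta_{\eta_i})\ge c$ whenever $G_i$ is nonempty. Fix $j\in G_i$. The two values of $\tilde s_j$ differ. So each value of $S_j$ can be changed to another value in a way that multiplies the odds of $\vartheta_i$ by $e^{\lambda\chi}$, for some $\chi\in\mathcal D$. Call the new posterior $\vartheta_i'$. The change is at most $|\mathcal S|$-to-one, and it multiplies $\pi^0$-probabilities by at least $\kappa$. Hence
\[
\E_{\pi^0}\dist(\vartheta_i',\Theta_{\eta_i})\le(|\mathcal S|/\kappa)\E_{\pi^0}\dist(\vartheta_i,\Theta_{\eta_i}).
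\]
For fixed $\chi$ and $\eta_i$, the sum $\dist(\vartheta_i,\Theta_{\eta_i})+\dist(\vartheta_i',\Theta_{\eta_i})$ is continuous in $(\vartheta_i,\lambda)\in[\frac14,1]\times\mathcal K$. A zero would give $\ell(x',\eta_i)=e^{\lambda\chi}\ell(x,\eta_i)>0$ for some $x,x'$, which is \eqref{eq:matched}. By compactness the sum is therefore at least $c$. Under $\pi^0$, $\vartheta_i$ has mean $\frac12$, so $\vartheta_i\ge\frac14$ with probability at least $\frac13$. This proves the claim.

By \eqref{eq:close}, the expected number of nonempty $G_i$ is $o(\delta m)$. For every other $i$, $\vartheta_i=\frac12$. So \eqref{eq:close} contradicts \eqref{eq:info}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:window} for the Gaussian source and a discrete channel]
The $\sigma_i$ are independent given $\Gamma$. So \eqref{eq:post}, \eqref{eq:info} and Pinsker's inequality give
\begin{equation}
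\label{eq:lowerI}
I(\sigma;S|\Gamma)\ge c\delta m.
\end{equation}
Fix $M>1$ and $\gamma>0$. Let $\Pi$ project onto the eigenspaces of $VV^\top$ with eigenvalue at most $M$. Let $v_i$ be the columns of $V$, and put $u_i=\Pi v_i$ and $N=S-\phi_0-V\sigma$. Call $i$ \emph{large} if $|u_i|\ge\gamma$, and in that case set $e_i=u_i/|u_i|$. These vectors satisfy $\sum e_ie_i^\top\preceq M\gamma^{-2}I$.

Let $\tau_i$ be the total variation distance, given $\Gamma$, between $(\sigma_i,\langle e_i,N\rangle)$ and a fair sign paired with an independent standard normal variable. By \eqref{eq:gmodel}, (F2) and Pinsker's inequality, $\E\sum_{i\text{ large}}\tau_i=o(\delta m)$. Let $\tau_i'$ be the conditional mean, given $\Gamma$, of the $i$th summand on the left of \eqref{eq:post}.

For large $i$, the statistic
\[
\xi_i=\Big\langle e_i,\,S-\phi_0-\sum_{k\ne i}\sigma_kv_k\Big\rangle=\sigma_i|u_i|+\langle e_i,N\rangle
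\]
is a function of $(\Gamma,S,\sigma_{\sim i})$. Let $\theta^*<1$ bound all the $\theta_i$, and let $\bar\Phi$ be the standard normal tail. For the event $\mathcal E=\{\xi_i>|u_i|+z\}$,
\[
\tfrac12\bar\Phi(z+2\gamma)+\tau_i\ \ge\ \pi(\mathcal E,\sigma_i=-1)\ \ge\ (1-\theta^*)\pi(\mathcal E)-\tau_i'\ \ge\ \tfrac12(1-\theta^*)\bar\Phi(z)-\tau_i-\tau_i'.
\]
Choose a constant $z$ with $\bar\Phi(z+2\gamma)\le\frac12(1-\theta^*)\bar\Phi(z)$. Then $2\tau_i+\tau_i'$ is bounded below, so the expected number of large $i$ is $o(\delta m)$. Since $|u_i|^2\le M$,
\[
\E|\Pi V|^2\le\gamma^2\delta m+o(\delta m).
\]

Put $V'=(I-\Pi)V$. Bound $I(\sigma;S|\Gamma)$ by the mean relative entropy of $\pi(\cdot|\sigma)$ with respect to $N(\phi_0,I+V'V'^\top)$. The quadratic form of this Gaussian is $\min_x\{|x|^2+|S-\phi_0-V'x|^2\}$. Take $x$ to be the projection of $\sigma$ onto the row space of $V'$. Since $\E[N|\Gamma,\sigma]=\epsilon$ is orthogonal to linear functions, the form has mean at most $\E[\operatorname{rank}V'+|N|^2+|\Pi V|^2]$. Summing over the eigenvalues $s>M$ of $VV^\top$, we get
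\begin{align*}
I(\sigma;S|\Gamma)&\le\E\KL(\pi\|\pi^0)+\tfrac12\E|\Pi V|^2+\tfrac12\E\sum_{s>M}\big(1+\log(1+s)\big)\\
&\le\Big(o(1)+\frac{\gamma^2}2+K\,\frac{1+\log(1+M)}M\Big)\delta m.
\end{align*}
For small $\gamma$ and large $M$, this contradicts \eqref{eq:lowerI}.
\end{IEEEproof}

\subsection{The Gaussian Channel}

The logarithmic gradient of \eqref{eq:bayes} in $\sigma$ is $-\sigma+\sqrt\delta(\tilde X-e)$, and it has conditional mean zero. Also $\tilde X+\rho\sqrt\delta\,\sigma$ is a function of $(\Gamma,S)$. Hence $\hat\sigma=\E[\sigma|\Gamma,S]$ satisfies
\begin{equation}
\label{eq:score}
\E|\hat\sigma-\sqrt\delta\tilde X|^2\le2\delta(\delta m+\Xi)=o(\delta m),\qquad
\E|\hat\sigma|^2=(\rho+o(1))\delta m.
\end{equation}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:window} for a finite source and the Gaussian channel]
Among indicators on Gaussian space with a given mean, a half-space has the largest linear part, and that part carries at most the fraction $2/\pi$ of the variance. So $\E\var(\phi|\Gamma)\le K\E|\epsilon|^2=o(\delta m)$. Let $\tilde s_j$ be the most likely value of $\hat S_j$ given $\Gamma$. As in \eqref{eq:fmodel},
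\[
I(\sigma;S|\Gamma)\le\E\KL(P_{S|F,Y}\|Q_{\tilde s})=o(\delta m).
\]
But (F1) gives $I(\sigma;S|\Gamma)\ge\frac12\E|\hat\sigma|^2$, contradicting \eqref{eq:score}.
\end{IEEEproof}

For the Gaussian pair the two descriptions of $\pi$ are compatible, and we must use the loss at the start of the window.

\begin{IEEEproof}[Proof of Prop.~\ref{prop:window} for the Gaussian source and the Gaussian channel]

\emph{Step 1: The encoder is affine under the posterior.}
Under $\pi^0$, the law of $\sigma$ given $S$ is Gaussian with covariance $\preceq I$ and mean $H(S-\phi_0)$, where $H=(I+V^\top V)^{-1}V^\top$. By \eqref{eq:gmodel}, (F1) and \eqref{eq:score}, the vector
\[
r=\sqrt\delta(X-\rho Y^0)-H(S-\phi_0)
\]
has $\E|r|^2=o(\delta m)$. Let $G$ be a $\Gamma$-measurable matrix of operator norm at most one. Since $r$ is a function of $(\Gamma,S)$, we have $\E[\sigma^\top Gr]=\E[\hat\sigma^\top Gr]=o(\delta m)$. Conditioning on $(\Gamma,\sigma)$ instead gives
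\[
\E[\sigma^\top Gr]=\E\tr\big(G(\rho\delta I-HV)\big)+\sqrt\delta\,\E[\sigma^\top Ge].
\]
The last term has absolute value at most $\sqrt{\delta m\Xi}=o(\delta m)$. Let $s_1,\ldots,s_m$ be the singular values of $V$. The symmetric matrix $HV$ has eigenvalues $x_i=s_i^2/(1+s_i^2)$. Taking $G$ to be the sign of $\rho\delta I-HV$ gives
\begin{equation}
\label{eq:eig}
\E\sum_i|x_i-\rho\delta|=o(\delta m).
\end{equation}
Write $V=U(V^\top V)^{1/2}$, where $U$ is $n\times m$ with orthonormal columns. From \eqref{eq:eig} and $\delta\to0$,
\[
\E|H-\sqrt{\rho\delta}\,U^\top|^2\le\E\sum_i|x_i(1-x_i)-\rho\delta|=o(\delta m),\qquad
\E|HV|^2=o(\delta m).
\]
The second bound and Lem.~\ref{lem:affine} give $\E|H(v-\phi_0)|^2=o(\delta m)$. By (F1), given $(\Gamma,\sigma)$ we can couple $S-v$ with a standard normal vector, at overall mean squared distance at most $2B$. Since $H$ and $U$ have operator norm at most one, the first bound gives $\E|(H-\sqrt{\rho\delta}\,U^\top)(S-v)|^2=o(\delta m)$. Substituting into $r$ and dividing by $\sqrt\delta$,
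\begin{equation}
\label{eq:linear}
\E|\tilde X-\sqrt\rho\,U^\top(S-v)|^2=o(m).
\end{equation}
Since $s_i\ge\sqrt{x_i}$, \eqref{eq:eig} also gives
\begin{equation}
\label{eq:VU}
\E\langle V,U\rangle=\E\sum_is_i\ge(1-o(1))\,m\sqrt{\rho\delta}.
\end{equation}

\emph{Step 2: A second look at the input.}
Let $Y'=X+Z'$ with fresh noise $Z'$, and let $\Psi=\E[S|F,Y,Y']$. This equals $\E[S|\Gamma,\sigma,Y']$. Given $(\Gamma,\sigma)$, compare $(S,Y')$ with the model
\[
S\sim N(v,I),\qquad Y'=\rho Y+\sqrt\rho\,U^\top(S-v)+Z'.
\]
By \eqref{eq:linear}, the mean relative entropy is $B+o(m)=o(m)$. Apply the chain rule and (F1) to the posteriors of $S$ given $Y'$. With $c_\rho=\sqrt\rho/(1+\rho)$,
\begin{equation}
\label{eq:Psi}
\E|\Psi-v-c_\rho U(\tilde X+Z')|^2=o(m),\qquad\text{so}\qquad
\E|\Psi-v|^2=\frac{\rho m}{1+\rho}+o(m).
\end{equation}

\emph{Step 3: The matrix $U$ hardly depends on the noise.}
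The sum $Y+Y'$ is a sufficient statistic. So given $(S,F)$, $\Psi$ is a function of $Z+Z'$, where $Z=Y-X$. Let $J=\E[\Psi Z'^\top|S,F,Z]$. By \eqref{eq:Psi}, $\E|J-c_\rho U|^2=o(m)$, and the energy of $\Psi$ in degree two in $Z'$ is $o(m)$.

A Hermite component of degree $k$ in $Z+Z'$ has the fraction $\binom kj2^{-k}$ of its energy in degree $j$ in $Z'$. The variance of $J$ given $(S,F)$ is the energy with $j=1$ and $k\ge2$. Since $\binom k1\le2\binom k2$ for $k\ge2$, this variance has mean $o(m)$. Thus $\E|U-\bar U(S,F)|^2=o(m)$, where $\bar U(S,F)=\E[J|S,F]/c_\rho$.

Given $(F,Y)$, the matrix $U$ is independent of $S$. So both $U$ and $\bar U(S,F)$ are within $o(m)$ of $\E[\bar U(S,F)|F,Y]$ in mean square. As $(S^\circ,F,Y)$ and $(S,F,Y)$ have the same law, it follows that
\[
\E|U-\bar U(S^\circ,F)|^2=o(m).
\]
Given $(S^\circ,F)$, the matrix of degree-one Hermite coefficients of $v$ is $\E[V|S^\circ,F]/\sqrt\delta$. By Cauchy--Schwarz, \eqref{eq:VU} and $\E|V|^2\le K\delta m$,
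\begin{equation}
\label{eq:noisevar}
\Sigma:=\E\var(v|S^\circ,F)\ge\frac{\big(\E\langle V,\bar U(S^\circ,F)\rangle\big)^2}{\delta\,\E|\bar U(S^\circ,F)|^2}\ge\rho m-o(m).
\end{equation}

\emph{Step 4: The distortion falls too fast.}
Let $v'=\E[S|F,Y']$ and $\bar v=v-\E[S|F]$. The outputs $Y$ and $Y'$ are i.i.d.\ given $(S,F)$, and $\Psi$ is symmetric in them. Therefore
\[
\E|v-v'|^2=2\Sigma,\qquad \E\langle\bar v,v-v'\rangle=\Sigma,\qquad \E\langle\Psi-v,v-v'\rangle=-\Sigma.
\]
The vectors $\bar v$ and $\Psi-v$ are orthogonal in $L^2$. Bessel's inequality, \eqref{eq:Psi} and \eqref{eq:noisevar} give
\[
\frac1{\E|\bar v|^2}\le\frac2\Sigma-\frac1{\E|\Psi-v|^2}\le\frac{1-\rho+o(1)}{\rho m}.
\]
Thus $\E|\bar v|^2\ge Pm-o(m)$. On the other hand, recalling the rescaling of $S$ and using $\Delta_t\ge D(Ct/n)$,
\[
\E|\bar v|^2=2\lambda_tn(\Delta_{t-m}-\Delta_t)\le n(e^{2Cm/n}-1)+2e^{2Cm/n}L_{t-m}=m\log(1+P)+o(m).
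\]
This is a contradiction, because $\log(1+P)<P$.
\end{IEEEproof}

\section{A Separated Communication Scheme}
\label{sec:scheme}

A code is \emph{separated} if a source encoder produces a bit stream, a channel code delivers an estimate of a prefix of that stream, and the source decoder uses only this estimate and the shared randomness.

\begin{defin}
A source is \emph{successively refinable} if for all rates $R_1<\cdots<R_k$ there are variables $U_1,\ldots,U_k$, each determining its predecessors, such that $I(S_1;U_l)\le R_l$ and $S_1$ can be reproduced from $U_l$ with distortion $D(R_l)$.
\end{defin}
The Gaussian source and binary sources with Hamming distortion are examples \cite{EquitzCover}.

\begin{thm}
\label{thm:ach}
For the sources and channels above, and under Assumption~\ref{as:life}, there are separated codes with expected distortion at most $\Delta^*(n)+Kn^{-1/3}$. For a successively refinable source, there are separated codes with expected distortion at most $\Delta^{\rm Sh}(n)+Kn^{-1/3}$. If the receiver can also acknowledge its decoding decisions noiselessly, the latter bound improves to $\Delta^{\rm Sh}(n)+K\sqrt{\log n/n}$.
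\end{thm}

Put $\gamma_0=\sqrt{\log n/n}$. Say that a randomized channel code has \emph{lag} $\gamma$ if the following holds for every bit stream and every $t\le n^2$. The output at time $t$ is a prefix of the stream except with probability $K/n$. Its length $N_t$, in nats, has a law that does not depend on the stream, and
\[
\E\big[((Ct-N_t)^+)^2\big]\le K\gamma^2(n+t)^2.
\]
Lemma~\ref{lem:pipe}, proved after the theorem, supplies such codes.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]

\emph{Code Design:} We use nested variables $U_t$, $t\le n^2$, jointly distributed with one source letter. Here $U_0$ is constant and $U_t$ carries at most $Ct/n$ nats about the letter. Let $\psi(t)$ be the least distortion attainable from $U_t$. It is bounded and nonincreasing.

For a refinable source, take $\psi(t)=D(Ct/n)$, with jointly Gaussian variables in the Gaussian case. For an arbitrary finite source, start from a code within $1/n$ of optimal. Take the letter $S_J$, with $J$ uniform, and $U_t=(J,\omega,Y^t)$. Then $nI(S_J;U_t)\le I(S;Y^t|\omega)\le Ct$ and $\psi(t)\le\Delta_t$. It therefore suffices to attain $\sum_{t\le n^2}p_T(t)\psi(t)+K\gamma$ from a channel code with lag $\gamma\ge\gamma_0$.

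\emph{Encoding:} Let $h=\lceil n\gamma_0\rceil$. Layer $l$ generates the vector $U_{lh}^n$ from its memoryless conditional law given $S$ and $U_{(l-1)h}^n$. The Poisson functional representation \cite[Lem.~3]{LiAnantharam} does this exactly, using shared randomness. It describes the result by a positive integer $M_l$ with
\[
\E[M_l|S,U_{lh}^n]\le1+e^{\iota_l},
\]
where $\iota_l$ is the information density between $S$ and $U_{lh}^n$ given $U_{(l-1)h}^n$. Concatenate prefix-free descriptions of the $M_l$, of lengths $\log M_l+O(\log\log(M_l+2))$.

Each of the events $\iota_l<-3\log n$ and $M_l>n^3(1+e^{\iota_l})$ has probability at most $n^{-3}$. The sum $\iota_1+\cdots+\iota_l$ is a sum of $n$ i.i.d.\ single-letter information densities, with total mean at most $Clh$. After centering, these have uniformly exponential tails. For a finite source, the density $\iota$ is bounded above and $\E e^{-\iota}\le1$. For the Gaussian source, the centered density is half a difference of two $\chi^2_1$ variables.

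By Bernstein's inequality and a union bound, except with probability $K/n$, the first $l$ layers occupy at most
\begin{equation}
\label{eq:budget}
Clh+Kn\gamma_0+Kl\log n
\end{equation}
nats, for all $l\le n^2/h$.

\emph{Decoding:} At time $t\le n^2$, use the largest $l\le t/h$ for which \eqref{eq:budget} is at most $N_t$, or $l=0$ if there is none. The delay $G_t=t-lh$ is independent of the source and its layers. Since $\log n\le\gamma_0h$, it satisfies $\E G_t^2\le K\gamma^2(n+t)^2$.

For the Gaussian source, project the reproduction onto the ball of radius $2\sqrt n$. When $S$ lies in this ball, the projection does not increase the error and it bounds the distortion. The remaining event contributes an exponentially small amount.

\emph{Performance Analysis:} The failure events and the event $T>n^2$ contribute at most $K/n$. The remaining excess is
\[
\sum_{t\le n^2}p_T(t)\E[\psi(t-G_t)-\psi(t)]
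=\sum_{s<n^2}\big(\psi(s)-\psi(s+1)\big)\sum_{u=1}^{n^2-s}p_T(s+u)\Pr[G_{s+u}\ge u].
\]
By Assumption~\ref{as:life} and Markov's inequality, the inner sum is at most $K\sum_u\min\{1/n,\,n\gamma^2/u^2\}\le K\gamma$. The outer sum telescopes to at most $\psi(0)$.
\end{IEEEproof}

\begin{lemma}
\label{lem:pipe}
There are channel codes with lag $n^{-1/3}$. With decision feedback there are channel codes with lag $\gamma_0$.
\end{lemma}
\begin{IEEEproof}
Draw all code letters independently from a capacity-achieving input law. The information density of one channel use has mean $C$ and exponential tails. By symmetry, the law of $N_t$ will not depend on the stream.

Without feedback, use a random tree code with threshold decoding, as in streaming transmission \cite{LeeTanKhisti}. Each block of $m=\lceil n^{2/3}\rceil$ uses introduces $\lfloor(mC-\sqrt m)/\log2\rfloor$ new bits, and its codeword is indexed by all the bits so far. Let $k=\lfloor t/m\rfloor$. A path of $l\le k$ blocks \emph{passes} if, for every $s<l$, its information density on blocks $s+1,\ldots,l$ is at least $(l-s)(mC-\sqrt m/2)$. Output a longest passing path.

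A path that first departs from the true one in block $s+1$ has codewords independent of the output from that block on. By Markov's inequality and a union bound, some wrong path passes with probability at most $k^2e^{-\sqrt m/2}$.

Consider the walk whose steps are the true block densities minus $mC-\sqrt m/2$. The true path passes at any maximizer $l^*$ of this walk on $\{0,\ldots,k\}$. If $l^*=k-u$, the last $u$ steps have a nonpositive sum. By the Chernoff bound, this has probability at most $e^{-cu}$. Since
\[
Ct-N_t\le k(\sqrt m+1)+(k-l^*+1)mC,
\]
the lag is $n^{-1/3}$.

With feedback, send messages of $h$ bits by the stop-feedback scheme of \cite{PPV}. Each message has a fresh codebook, and is acknowledged when some codeword's density first reaches $h\log2+3\log n$. By the maximal inequality for nonnegative supermartingales, each decision is wrong with probability at most $n^{-3}$.

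Except with probability $K/n$, none of the first $n^2$ true single-letter densities exceeds $K\log n$. Each message, finished or not, then accumulates a true density of at most $h\log2+K\log n$. If $\Sigma_t$ is the sum of the first $t$ true densities, which are i.i.d., it follows that
\[
Ct-N_t\le|Ct-\Sigma_t|+Kt(\log n)/h+h.
\]
Since $\var\Sigma_t\le Kt$, the lag is $\gamma_0$.
\end{IEEEproof}

Theorems~\ref{thm:converse} and~\ref{thm:ach} combine as follows.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:converse}, every successively refinable source satisfies
\[
\Delta^*(n)=\E D(CT/n)+\Theta(n^{-1/3}).
\]
Separated codes attain this order. With decision feedback the gap is $O(\sqrt{\log n/n})$.
\end{cor}

Feedback of the channel state is useless \cite{VMG}, but feedback of decoding decisions changes the exponent.

\section{Conclusion and Future Work}
\label{sec:conc}

For the refinable sources covered here, an unknown time of death costs order $n^{2/3}$ nats. Analog and hybrid codes can improve on separation by at most a constant factor in this cost. Several questions remain.
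\begin{itemize}
\item We have not determined the constant, or whether joint coding improves it.
\item If the source is not refinable, the Shannon bound can be loose at first order. Separation is still within $O(n^{-1/3})$ of the best code, but we do not know how fast $\Delta^*(n)$ approaches its first-order value.
\item The converse for discrete channels uses an output letter common to all inputs. Positive dispersion may be the right general hypothesis.
\end{itemize}

\end{document}
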